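# The Exact Price of No Free Lunch in Formal Measures of Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hibbard proved that all agents have the same measured intelligence when finite state environments never repeat a state and are weighted uniformly. This paper shows that every weighting of environments can be adjusted to have this property at small cost. When rewards are averaged over $M$ steps, all agents can be made to tie exactly without dividing any weight by more than $M+1$, and this factor is best possible. The exact trade-off between the factor and the remaining differences among agents is found for every weighting of time. For Legg's and Hutter's measure, an exact tie costs $\log_2 M+O(1)$ bits of program length, where the closest earlier construction uses $M$ bits.

**Keywords:** no free lunch theorem, Kolmogorov complexity, universal intelligence

## 1. Introduction

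Legg and Hutter measure the intelligence of an agent by its expected reward, weighted over time and over environments (Legg and Hutter, 2006). Hibbard proved an analog of the No Free Lunch Theorem (Wolpert and Macready, 1997) for a finite version of this measure with uniform weights (Hibbard, 2009, Proposition 4). He concluded that unequal weights are needed, and asked for a corresponding result with weights based on Kolmogorov complexity.

This paper extends his theorem from the uniform weighting to a neighborhood of every weighting, and determines the size of that neighborhood exactly. The main result is Proposition 2.

The second section defines the measures and reviews earlier work. The third shows that Hibbard's condition on repeated states cannot be relaxed as long as outputs are weighted uniformly. The fourth proves the main result, which needs neither hypothesis. The fifth transfers it to universal Turing machines.

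## 2. Formal Measures of Intelligence

At step $i$ an agent sends an action $a_i\in A$ and then receives a percept $e_i=(o_i,r_i)\in O\times R$. The three sets are finite, $A$ and $R$ have at least two members each, and rewards are rational. We rescale rewards so that $\min R=0$ and $\max R=1$, and write $r(e)$ for the reward in a percept $e$.

A *history* of length $i$ is a sequence $h=a_1e_1\ldots a_ie_i$. An *agent* $\pi$ assigns a distribution over actions to each history. An *environment* is a nonnegative function $\mu$ on histories such that

$$\mu(\emptyset)=1,\qquad \sum_e\mu(hae)=\mu(h)\quad\text{for all }h,a.$$

Here $\mu(h)$ is the probability of the percepts in $h$ given its actions. Environments are thus identified with their behaviors.

Fix distinct actions $a^+,a^-$, and percepts $e^+,e^-$ with rewards 1 and 0. Let $\mu^+$ and $\mu^-$ be the environments that always emit $e^+$ and $e^-$, respectively. Let $\beta$ be the environment that answers $a^+$ with $e^+$ and every other action with $e^-$. A *$\beta$-history* is a history with $\beta(h)=1$.

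Time weights are numbers $w_i\ge0$ with sum 1. Put $\Gamma_i=\sum_{j\ge i}w_j$. The *lifetime* is $M=\sup\{i:w_i>0\}$, which may be infinite. The time weights are *equal* if $w_1=\dots=w_M=1/M$.

A *weighting* $W$ is a probability distribution on countably many environments. Define

$$V^\pi_\mu=\mathbf E\Big(\sum_i w_ir_i\Big),\qquad V^\pi_W=\sum_\mu W(\mu)V^\pi_\mu,\qquad \Delta(W)=\sup_\pi V^\pi_W-\inf_\pi V^\pi_W .$$

We call $V_W^\pi$ the intelligence of $\pi$ and $\Delta(W)$ the *spread*. All agents *tie* when the spread is zero. Note that $V^\pi_W=V^\pi_\xi$ for the *mixture* $\xi=\sum_\mu W(\mu)\mu$.

Suppose that $\pi$ takes control in $\xi$ after a history $h$ of length $i-1$. Let $G^\pi(h)$ be $\xi(h)$ times the conditional expectation of $\sum_{j\ge i}w_jr_j$. Define $L^\pi(h)$ likewise, with $1-r_j$ in place of $r_j$. Both are zero if $\xi(h)=0$. Then

$$G^\pi(h)+L^\pi(h)=\Gamma_i\,\xi(h),\qquad \sup_\pi G^\pi(h)-\inf_\pi G^\pi(h)\le\Delta(W). \tag{1}$$

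To see the inequality, consider the agent that plays the actions of $h$, hands control to $\pi$ if $h$ occurs, and otherwise continues with $a^+$. Its intelligence is $G^\pi(h)$ plus a term independent of $\pi$.

For Legg's and Hutter's measure, fix a standard coding of algorithms by strings. A string *describes* $\mu$ if its algorithm maps every pair $(h,t)$ to a rational within $2^{-t}$ of $\mu(h)$. Let $E$ be the set of environments having a description. For a prefix universal Turing machine (PUTM) $U$, define

$$K_U(\mu)=\min\{|p|:U(p)\text{ describes }\mu\},\qquad V^\pi_U=\sum_{\mu\in E}2^{-K_U(\mu)}V^\pi_\mu .$$

These weights sum to at most 1 (Li and Vitányi, 1997). Giving the missing weight to $\mu^-$ produces a weighting with the same values. We say that $U'$ is *within $c$ bits* of $U$ if $K_{U'}(\mu)\le K_U(\mu)+c$ for all $\mu\in E$.

Hibbard asked for a PUTM with arbitrarily small spread. The construction in his Proposition 1, applied to $\mu^-$, already gives spread at most $2^{-c}$ within $c$ bits, by moving most of the weight to a constant environment.

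The closest earlier result is the indifference prior of Leike and Hutter (2015, Theorem 6). For a finite lifetime $M$, and a mixture that sums over programs, they obtain an exact tie by scrambling the actions with a key prefixed to every program. With two actions the key has $M$ bits. They regard their machine as unnatural because all its programs are longer than the lifetime.

Alexander and Hutter (2021) use a machine that is symmetric between reward and punishment, which equalizes the agents that ignore rewards. For optimization, Igel and Toussaint (2004) characterize the weightings with no free lunch, and Everitt, Lattimore and Hutter (2014) show that the universal distribution is not among them.

## 3. A Finite Model

A finite state machine (FSM) has a start state, a transition table giving the next state for each state and action, and an output table giving the percept. Write $s_i$ for the state in which the action $a_i$ is received.

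When the lifetime is finite we allow final states, provided they cannot be reached in fewer than $M$ steps. A machine that has stopped emits $e^-$. Hibbard's No Repeating State Condition (NRSC) requires that no state can be visited twice. He lets time weights vary with the number of states, whereas we consider one sequence of time weights at a time.

Under his uniform weighting, the entries of the output table are independent and uniform whatever the transition table is. The following proposition determines when such a weighting has no free lunch. The "if" part is Hibbard's argument.

**Proposition 1.** Let $M$ be finite. Draw a transition table from any distribution, and fill its output table with independent uniform percepts. Then all agents tie if and only if no transition table of positive probability allows a repetition among $s_1,\ldots,s_M$.

**Proof.** Let $\bar r$ and $v>0$ be the mean and variance of a uniform member of $R$. If no repetition is possible, every step reads a new entry of the output table, so every agent has intelligence $\bar r$.

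Conversely, suppose that some table of positive probability and some action sequence give $s_i=s_j$ with $i<j\le M$. By repeating $a_i\ldots a_{j-1}$ from step $j$ on, we obtain a fixed action sequence for which $P(s_M=s_k)>0$, where $k=M-(j-i)$. An agent that plays a fixed sequence has expected reward $\bar r$ at every step.

Change only the last step, playing $a_k$ with probability $r_k$ and a fixed different action otherwise. Given the transition table, the reward entry for the different action at $s_M$ is independent of $r_k$. The entry for $a_k$ equals $r_k$ if $s_M=s_k$, and is independent of $r_k$ otherwise. The changed agent therefore has intelligence

$$\bar r+w_M\,v\,P(s_M=s_k)>\bar r.\qquad\square$$

An extension of the exact theorem must therefore give up uniform outputs. The following class lets us do so while staying inside Hibbard's model.

**Definition.** A *clocked machine of width $n$* has states $(i,s)$, for $1\le i\le M$ and $1\le s\le n$, and one final state. It starts at $(1,1)$. Each step before step $M$ increases $i$ by one, and step $M$ leads to the final state.

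Clocked machines satisfy the NRSC. Every FSM with $n$ states, whether or not it repeats states, agrees for $M$ steps with a clocked machine of width $n$.

## 4. A Sharp No Free Lunch Result

For integers $0\le m\le M$ and for $0<\varepsilon\le1$, define

$$q_m=\prod_{i=1}^m\frac{\Gamma_i}{\Gamma_i+w_i},\qquad \sigma(\varepsilon)=\sup_m\ \Gamma_{m+1}\,(2\varepsilon-q_m).$$

The next proposition says that $\sigma(\varepsilon)$ is exactly the smallest spread that can be guaranteed when every environment must keep at least a fraction $\varepsilon$ of its weight.

**Proposition 2.** Fix any time weights and any $0<\varepsilon\le1$.

(a) For every weighting $W$ there is a weighting $W'\ge\varepsilon W$ such that, for all agents $\pi$,

$$\big|V^\pi_{W'}-\tfrac12\big|\le\tfrac12\sigma(\varepsilon).$$

If $W$ is supported on FSMs, or on clocked machines of width $n\ge2$, then $W'$ can be chosen on the same class.

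(b) Every weighting $W'$ with $W'(\beta)\ge\varepsilon$ has $\Delta(W')\ge\sigma(\varepsilon)$.

In particular, for equal time weights, every $W$ admits a weighting $W'\ge W/(M+1)$ under which all agents have intelligence exactly $1/2$. No smaller number can replace $M+1$.

**Proof.** (a) Given $\mu$ and a step $j$, define an environment $\mu_j$ as follows. It behaves as $\mu$ before step $j$. At step $j$ it privately draws the reward $r$ that $\mu$ would give. With probability $r$ it emits $e^-$ at that step and forever after, and otherwise it emits $e^+$ at that step and forever after. We call this choice its *verdict*.

Fix an agent $\pi$, and let $x_i$ be its expected reward at step $i$ in $\mu$. The first $j-1$ percepts and the first $j$ actions have the same joint distribution in $\mu_j$ as in $\mu$. So the privately drawn reward has mean $x_j$, and

$$V^\pi_{\mu_j}=\sum_{i<j}w_ix_i+\Gamma_j(1-x_j).$$

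The definition of $q_j$ gives

$$(q_{j-1}-q_j)\Gamma_j=q_jw_j,\qquad q_{j-1}\Gamma_j-q_j\Gamma_{j+1}=2q_jw_j. \tag{2}$$

First let $\varepsilon=q_m$. Leave a fraction $q_m$ of the weight $W(\mu)$ on $\mu$, and move a fraction $q_{j-1}-q_j$ to $\mu_j$ for each $1\le j\le m$. These fractions sum to 1. Consider their combined value

$$q_mV^\pi_\mu+\sum_{j=1}^m(q_{j-1}-q_j)V^\pi_{\mu_j}.$$

For $i\le m$, the fractions on $\mu$ and on the $\mu_j$ with $j>i$ total $q_i$. The coefficient of $x_i$ is therefore

$$q_iw_i-(q_{i-1}-q_i)\Gamma_i=0.$$

For $i>m$ the coefficient is $q_mw_i$. By (2), the constant term is

$$\sum_{j\le m}q_jw_j=\tfrac12(1-q_m\Gamma_{m+1}).$$

Hence the combined value equals

$$\tfrac12+q_m\sum_{i>m}w_i\big(x_i-\tfrac12\big),$$

which is within $q_m\Gamma_{m+1}/2$ of $1/2$. Averaging over $W$ proves the bound for $\varepsilon=q_m$.

If $q_m<\varepsilon<q_{m-1}$, take the convex combination of the constructions for $m$ and $m-1$ that leaves a fraction $\varepsilon$ on $\mu$. By (2), the linear function $\Gamma_m(2\varepsilon-q_{m-1})$ takes the values $q_m\Gamma_{m+1}$ and $q_{m-1}\Gamma_m$ at the two endpoints. It is at most $\sigma(\varepsilon)$, so the bound follows.

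If $M$ is finite and $\varepsilon<q_M$, use $m=M$, which gives an exact tie. If $M$ is infinite, the positive products $\Gamma_{m+1}=\prod_{i\le m}(1-w_i/\Gamma_i)$ tend to zero. Then $\sum_i w_i/\Gamma_i$ diverges and $q_m\to0$, so every $\varepsilon$ has been covered.

Now let $\mu$ be an FSM, and list $R$ as $0=\theta_0<\dots<\theta_k=1$. For $1\le l\le k$, consider the variant of $\mu_j$ whose verdict is $e^-$ exactly when $r\ge\theta_l$. This variant is an FSM, and $\mu_j$ is the mixture of the variants with weights $\theta_l-\theta_{l-1}$. We may therefore use them in place of $\mu_j$. After step $j$ a variant remembers only its verdict, so it is clocked of width $n\ge2$ whenever $\mu$ is.

(b) Let $\xi$ be the mixture of $W'$ and let $\Delta=\Delta(W')$. We use only that $\xi(h)\ge\varepsilon$ for every $\beta$-history of length at most $M$. The term $m=M$ in $\sigma$, if present, is zero. So fix $m<M$.

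For $1\le i\le m+1$, take minima over the $\beta$-histories of length $i-1$ to define

$$g_i=\min_h\sup_\pi G^\pi(h),\qquad l_i=\min_h\sup_\pi L^\pi(h),\qquad z_i=\min_h\xi(h).$$

Put $y_i=g_i+l_i-\Delta$. By (1), each such $h$ satisfies

$$\sup_\pi G^\pi(h)+\sup_\pi L^\pi(h)\le\Gamma_i\xi(h)+\Delta,$$

and so

$$y_i\le\Gamma_iz_i. \tag{3}$$

Let $i\le m$. Playing $a^+$ and counting only the outcome $e^+$ shows that $g_i\ge w_iz_{i+1}+g_{i+1}$. Playing $a^-$ and counting only $e^-$ shows that $l_i\ge w_iz_{i+1}+l_{i+1}$. With (3), these give

$$y_i\ \ge\ y_{i+1}+2w_iz_{i+1}\ \ge\ y_{i+1}\,\frac{\Gamma_i+w_i}{\Gamma_{i+1}}.$$

Equivalently,

$$\frac{y_i}{q_{i-1}\Gamma_i}\ge\frac{y_{i+1}}{q_i\Gamma_{i+1}}.$$

Since $y_1\le1$ by (3), it follows that $y_{m+1}\le q_m\Gamma_{m+1}$.

On the other hand, playing $a^+$ forever gives $g_{m+1}\ge\varepsilon\Gamma_{m+1}$, and playing $a^-$ forever gives $l_{m+1}\ge\varepsilon\Gamma_{m+1}$. Thus $y_{m+1}\ge2\varepsilon\Gamma_{m+1}-\Delta$, and $\Delta\ge\Gamma_{m+1}(2\varepsilon-q_m)$ as required.

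Finally, for finite $M$ we have $q_M=q_{M-1}/2$, so $\sigma(\varepsilon)=0$ exactly when $\varepsilon\le q_M$. For equal time weights, $q_m=(M+1-m)/(M+1)$. □

Environments that imitate another and then reward or punish forever were used by Leike and Hutter (2015, Theorems 7 and 18) to favor a chosen agent. The new point in (a) is that they can be weighted to cancel the differences among all agents at once. For equal time weights the cancellation is the identity

$$V^\pi_\mu+V^\pi_{\mu_1}+\dots+V^\pi_{\mu_M}=\frac{M+1}{2}\qquad\text{for all }\pi\text{ and }\mu. \tag{4}$$

Three properties of $\sigma$ will be needed.

- We always have $\sigma(\varepsilon)\le\varepsilon^2$. Indeed $1-x\le1/(1+x)$ gives $\Gamma_{m+1}\le q_m$, and $q_m(2\varepsilon-q_m)\le\varepsilon^2$.
- If $M$ is infinite then $\sigma(\varepsilon)>0$, because $q_m\to0$.
- If $w_i=(1-\gamma)\gamma^{i-1}$, then $q_m=(2-\gamma)^{-m}$ and the proof gives $\sigma(q_m)=q_m\gamma^m$. Since $\sigma$ is increasing,

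$$\sigma(\varepsilon)=\Theta(\varepsilon^{1+\kappa}),\qquad \kappa=\frac{\ln(1/\gamma)}{\ln(2-\gamma)}>1. \tag{5}$$

In Hibbard's theorem agents tie because nothing can be predicted. Here they tie although prediction is almost unharmed. For equal time weights the new mixture is at least $1/(M+1)$ times the old one. Its total logarithmic prediction loss on any history therefore exceeds the old loss by at most $\log_2(M+1)$ bits. For $M=10^{120}$, Lloyd's bound on the number of operations in the history of the universe (Lloyd, 2002), this is less than 400 bits.

Proposition 2 gives the price of a tie for the worst weighting. The price for each individual weighting can also be found, by a backward recursion analogous to the least majorant of optimal stopping (Snell, 1952).

Let $M$ be finite and let $\xi$ be a mixture. For $h$ of length $M$, put $Z(h)=\xi(h)$ and $\hat G(h)=\hat L(h)=0$. For $h$ of length $i-1<M$, put

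$$\hat G(h)=\max_a\sum_e\big(w_i\,r(e)\,Z(hae)+\hat G(hae)\big),$$

$$\hat L(h)=\max_a\sum_e\big(w_i\,(1-r(e))\,Z(hae)+\hat L(hae)\big),$$

$$Z(h)=\big(\hat G(h)+\hat L(h)\big)/\Gamma_i.$$

**Proposition 3.** The largest $\varepsilon\le1$ for which all agents tie in $\varepsilon\xi+(1-\varepsilon)\rho$, for some environment $\rho$, is $1/Z(\emptyset)$.

**Proof.** Only the first $M$ steps matter. After dividing by $\varepsilon$, we seek the least mass $\zeta(\emptyset)$ of a multiple $\zeta$ of an environment such that $\zeta\ge\xi$ and all agents tie in $\zeta$. For any such $\zeta$, the difference $\zeta-\xi$ is automatically a nonnegative multiple of an environment.

If all agents tie in $\zeta$, then by (1) the quantities $G^\pi(h)$ and $L^\pi(h)$, computed in $\zeta$, do not depend on $\pi$. They satisfy the three displayed equations with $\zeta$ in place of $Z$, and every action attains the maxima. Backward induction shows that they dominate $\hat G$ and $\hat L$, and that $\zeta\ge Z$.

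For the converse we construct, by backward induction, a measure $\zeta_h\ge\xi$ on the continuations of each $h$. It will have mass $Z(h)$, and will give $G^\pi(h)=\hat G(h)$ and $L^\pi(h)=\hat L(h)$ for every agent. This is immediate at length $M$.

At length $i-1$, let $G_a$ and $L_a$ be the two sums for the action $a$. After $a$, use the measures $\zeta_{hae}$, whose total mass is $(G_a+L_a)/\Gamma_i$. Add mass $(\hat G(h)-G_a)/\Gamma_i$ that behaves as $\mu^+$ from step $i$ on, and mass $(\hat L(h)-L_a)/\Gamma_i$ that behaves as $\mu^-$. Every action now has mass $Z(h)$ and the required values, which completes the induction. Take $\zeta=\zeta_\emptyset$. □

The construction in Proposition 2 depends on the time weights, whereas those of Hibbard and of Leike and Hutter serve all time weights up to a given lifetime. It also uses verdicts with long consequences. The next proposition shows that both features are needed for a logarithmic price. Say that a deterministic environment has *memory $d$* if each percept is determined by the step number and the last $d$ actions.

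**Proposition 4.** Use equal time weights for each lifetime considered.

(a) Let $0=M_0<M_1<\dots<M_k=M$ and $Q=\prod_{l=1}^k(M_l-M_{l-1}+1)$. Every $W$ admits a weighting $W'\ge W/Q$ under which all agents tie for each of the lifetimes $M_1,\ldots,M_k$. No smaller number can replace $Q$.

(b) Let $1\le d\le M$. Every $W$ on environments of memory $d$ admits a weighting $W'\ge \exp(-M/d)\,W/(d+1)$, on environments of memory $2d$, under which all agents tie. Conversely, if all agents tie under a weighting of environments of memory $d$, then $\beta$ has weight at most $(5/6)^{\lfloor M/(2d)\rfloor}$.

**Proof.** Modify $\mu_j$ so that it pays its verdict only during a window of $d_j$ steps starting at step $j$, and emits $e^-$ afterward. Redistribute weight as in Proposition 2, with $m=M$ and now $q_j=q_{j-1}d_j/(d_j+1)$.

The imitating environments contribute $q_ix_i$ to the expected reward at step $i$. The verdict of $\mu_i$ contributes $q_i(1-x_i)/d_i$ at each step of its window. Thus $x_i$ cancels within that window.

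For (a), divide time into the blocks $(M_{l-1},M_l]$ and end each window at the end of its block. The expected total reward of each block is then the same for all agents, and $q_M=1/Q$.

For (b), take $d_j=\min(d,M-j+1)$ and use the deterministic variants of $\mu_j$. They have memory $2d$, and

$$q_M=\frac{(1+1/d)^{-(M-d)}}{d+1}\ge\frac{\exp(-M/d)}{d+1}.$$

For the two converses, let $\xi$ be the mixture in which agents tie. We may assume that $\beta$ has positive weight. That weight is at most $\xi(h)$ for every $\beta$-history $h$.

In (a), subtraction shows that all agents tie on each block. By (1) they still tie after conditioning on a $\beta$-history $h$ of length $M_{l-1}$. Apply the proof of Proposition 2(b) to this conditional environment. It shows that some $\beta$-history extending $h$ through the block has conditional probability at most $1/(M_l-M_{l-1}+1)$. Choosing such extensions in turn bounds the weight of $\beta$ by $1/Q$.

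In (b), let $h$ be a $\beta$-history of length at most $M-2d$. Compare two continuations: one plays $a^+$ forever, and the other plays $a^-$ for $d$ steps and then $a^+$ forever. In every environment of memory $d$, their rewards coincide after the first $2d$ steps.

Suppose that each continuation agrees with $\beta$ during these $2d$ steps with conditional probability greater than $5/6$. Then environments of conditional weight greater than $2/3$ agree with $\beta$ on both, and in these the first continuation earns $d$ more in total. In the others it earns at most $2d$ less. So it is strictly better, contrary to (1). Hence some $\beta$-history $h'$ extending $h$ by $2d$ steps has $\xi(h')\le\frac56\xi(h)$. Iterating proves the bound. □

A simultaneous tie for all lifetimes up to $M$ thus costs a factor of exactly $2^M$. An intelligence measure has a single sequence of time weights, and this is what allows the factor $M+1$.

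## 5. A No Free Lunch Result for Turing Machines

Hibbard identified an obstacle to transferring such results to $V_U^\pi$: the sum is over behaviors, so only a shortest program for each behavior counts. For us this means that giving a compensating environment a short program erases the weight it had before. We restore the erased contribution through a marked copy of that environment. The copy in turn needs a copy, and so on.

Call a map $H:E\to E$ *effective* if a total computable function turns each description of $\mu$ into a description of $H\mu$. The maps $\mu\mapsto\mu_j$ are effective, because each value of $\mu_j$ is an explicit rational linear combination of finitely many values of $\mu$. For an integer $N$, let $K_U(N)$ be the length of a shortest program that outputs $N$.

**Proposition 5.** For every PUTM $U$ there is a constant $c_U$ with the following property. Let $H$ be effective, let $N\ge1$, and let $c\ge K_U(N)+c_U$ be an integer. Then some PUTM $U'$ within $c$ bits of $U$ satisfies

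$$V^\pi_{U'}=\sum_{\mu\in E}2^{-K_U(\mu)}\Big(2^{-c}V^\pi_\mu+\tfrac14V^\pi_{H\mu}\Big) \tag{6}$$

for all agents, whenever the lifetime is at most $N$. For any time weights, the two sides differ by at most $\Gamma_{N+1}$.

**Proof.** Write $K=K_U$ and $\varepsilon=2^{-c}$. We will have $c_U\ge2$, so $4\varepsilon\le1$.

*Marked environments.* List all histories effectively as $h_1,h_2,\ldots$. Given environments $\lambda,\mu$ and a bit $\tau$, let $[\lambda,\tau,\mu]$ behave as $\lambda$ for $N$ steps. Afterward it ignores actions and emits independent percepts from $\{e^+,e^-\}$. The probability of $e^+$ is $\tau$ at step $N+1$, and $\mu(h_j)$ at step $N+1+j$. Define the effective maps

$$C\mu=[H\mu,\,0,\,\mu],\qquad B\mu=[4\varepsilon\mu+(1-4\varepsilon)\mu^-,\,1,\,\mu].$$

For any real function $\nu$ on histories and any $j\ge0$, let $u_j(\nu)$ be the sum of $\nu(h)$ over the histories of length $N+1+j$ whose actions are all $a^+$ and whose last percept is $e^+$. Define a function $P\nu$ by $(P\nu)(h_j)=u_j(\nu)$ for $j\ge1$. Then

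$$PC\mu=PB\mu=\mu,\qquad u_0(C\mu)=0,\qquad u_0(B\mu)=1.$$

So $B$ and $C$ are injective and have disjoint ranges.

Computing $P\nu$ requires only $N$ and a description of $\nu$. By universality there is a constant $c_0\ge0$, depending only on $U$, such that $K(P\nu)\le K(\nu)+K(N)+c_0$ whenever $\nu,P\nu\in E$. Taking $c_U=c_0+2$ gives

$$2+K(\mu)\le c+K(C\mu),\qquad 2+K(\mu)\le c+K(B\mu). \tag{7}$$

Let $D=\{B^kC\mu:k\ge0,\ \mu\in E\}$. This set is the disjoint union of $C(E)$ and $B(D)$.

*Guarded descriptions.* A statement is $\Pi_2$ if it has the form "for every $t$ there is a $t'$ satisfying a decidable condition." We can *guard* a description by such a statement: on input $(h,t)$, the algorithm first searches for a witness for $t$. If the statement is true, the outputs are unchanged. If it is false, the guarded algorithm is not total and describes nothing.

The statement "$x$ describes an environment" is $\Pi_2$ in the string $x$. It says that all computations halt, that approximations to the same value agree within their stated precisions, and that the defining relations of an environment hold within those precisions. The statement that two strings describe the same environment is $\Pi_2$ for the same reason.

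The statement "$x$ describes a member of $D$" is also $\Pi_2$. Consider the following three conditions.

1. The string $x$ describes an environment $\nu$.
2. A search through $k=0,1,2,\ldots$, which computes $u_0(P^k\nu)$ within $1/4$ and stops when the result is below $1/2$, terminates.
3. For the $k$ at which it stops, $\mu=P^{k+1}\nu$ is an environment and $B^kC\mu=\nu$.

These conditions imply $\nu\in D$. Conversely, if $\nu=B^kC\mu$, the search stops at exactly $k$ and all three hold. Condition 2 is a halting statement. Condition 3 says that, for every $k$ and every running time, stopping with that $k$ in that time implies a $\Pi_2$ statement. Their conjunction with condition 1 is therefore $\Pi_2$.

*The machine.* For each $p$ on which $U$ halts, give $U'$ three programs, and give it no others.

- The program $1^cp$ outputs $U(p)$.
- The program $00p$ transforms $U(p)$ by $C$, and guards the result by "$U(p)$ describes an environment."
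- The program $01p$ transforms $U(p)$ by $B$, and guards the result by "$U(p)$ describes a member of $D$."

These programs form a prefix-free set. The first rule makes $U'$ universal and puts it within $c$ bits of $U$. The other two rules describe only members of $D$. By injectivity, disjointness and (7),

$$K_{U'}(\mu)=c+K(\mu)\quad(\mu\notin D),$$

$$K_{U'}(C\mu)=2+K(\mu)\quad(\mu\in E),$$

$$K_{U'}(B\mu)=2+K(\mu)\quad(\mu\in D).$$

These cases list each member of $E$ exactly once. Hence

$$V^\pi_{U'}=\varepsilon\sum_{\mu\notin D}2^{-K(\mu)}V^\pi_\mu+\tfrac14\sum_{\mu\in E}2^{-K(\mu)}V^\pi_{C\mu}+\tfrac14\sum_{\mu\in D}2^{-K(\mu)}V^\pi_{B\mu}.$$

If only the first $N$ rewards are counted, then $V^\pi_{C\mu}=V^\pi_{H\mu}$ and $V^\pi_{B\mu}=4\varepsilon V^\pi_\mu$, which gives (6). Later rewards contribute between 0 and $\Gamma_{N+1}$ to each side of (6). □

**Proposition 6.** Fix a PUTM $U$.

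(a) For equal time weights and all sufficiently large $M$, all agents tie under some PUTM within $\lceil\log_2M\rceil+2$ bits of $U$. If all agents tie under a PUTM within $c$ bits of $U$, then $c\ge\log_2(M+1)-K_U(\beta)$.

(b) For the same time weights, some PUTM within $\lceil\log_2M\rceil+3$ bits of $U$ exactly reverses the order that $U$ assigns to agents.

(c) Fix any computable sequence of rational time weights. Let $\Delta_c$ be the infimum of the spreads of PUTMs within $c$ bits of $U$. For all sufficiently large $c$,

$$\sigma\big(2^{-c-K_U(\beta)}\big)\ \le\ \Delta_c\ \le\ \sigma\big(2^{2-c}\big).$$

All agents tie under some PUTM if and only if the lifetime is finite.

**Proof.** A PUTM within $c$ bits of $U$ gives $\beta$ weight at least $2^{-c-K_U(\beta)}$. Proposition 2(b) then gives the lower bounds in (a) and (c). Every PUTM gives $\beta$ positive weight, so the same proposition excludes a tie when the lifetime is infinite.

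For (a), let $c=\lceil\log_2M\rceil+2$ and $N=2^{c-2}\ge M$. Since $K_U(N)=O(\log c)$, Proposition 5 applies when $M$ is large. Take

$$H\mu=\frac{\mu_1+\dots+\mu_M+(N-M)\mu^-}{N}.$$

By (4),

$$\tfrac14V^\pi_{H\mu}=2^{-c}\Big(\frac{M+1}2-V^\pi_\mu\Big).$$

So the right side of (6) does not depend on $\pi$.

For (b), use the same $H$ and $N$ in Proposition 5, with $c+1$ in place of $c$. Then $V^\pi_{U'}$ is a constant minus $2^{-c-1}V^\pi_U$.

For the upper bound in (c), put $\varepsilon=2^{-c}$ and $\eta=4\varepsilon/(1+4\varepsilon)$. The proof of Proposition 2(a) provides a fixed rational mixture $H\mu$ of $\mu$ and finitely many $\mu_j$ such that

$$\big|\eta V^\pi_\mu+(1-\eta)V^\pi_{H\mu}-\tfrac12\big|\le\tfrac12\sigma(\eta)\qquad\text{for all }\pi,\mu.$$

For this $H$, the right side of (6) has spread at most

$$\big(\varepsilon+\tfrac14\big)\,\sigma(\eta)\le\tfrac12\sigma(4\varepsilon).$$

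If the lifetime is finite, take $N=M$. For large $c$ the spread is then zero. Otherwise $\sigma(4\varepsilon)>0$, and we can compute from $c$ an integer $N$ with $\Gamma_{N+1}\le\sigma(4\varepsilon)/4$. Then $K_U(N)=O(\log c)$, so Proposition 5 applies for large $c$. The resulting spread is at most $\frac12\sigma(4\varepsilon)+2\Gamma_{N+1}\le\sigma(4\varepsilon)$. □

Part (c) answers Hibbard's question with the optimal rate, up to an additive constant in $c$. For large $c$ the spread can be reduced to at most $16\cdot4^{-c}$, compared with $2^{-c}$ from a dominant constant environment. For geometric discounting, (5) shows that the least spread is $\Theta(2^{-(1+\kappa)c})$.

The machines in (a) and (b) are also close to $U$ in the other direction. They are determined by $U$ and $M$, so $K_U(\mu)\le K_{U'}(\mu)+K_U(M)+O(1)$. Each of their programs is longer than some program of $U$. They therefore retain any minimum program length imposed on $U$, which is the remedy for bias that Hibbard proposed.

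## 6. Conclusion

Strongly unequal weights do not by themselves prevent a No Free Lunch result. When rewards are averaged over $M$ steps, every weighting is within a factor $M+1$ of one under which all agents tie, in the sense that no weight shrinks by more than this factor. The factor is exact. The result holds for finite state machines, for a class satisfying the NRSC, and, up to a constant factor, for weights given by Kolmogorov complexity.

The same result tells a designer how to exclude ties. If the one-state environment $\beta$ has weight at least $\varepsilon$, the spread is at least $\sigma(\varepsilon)$ however the remaining weight is assigned. For an infinite lifetime any positive weight excludes a tie. For equal time weights over $M$ steps, the threshold is exactly $1/(M+1)$.
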